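\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\var}{\mathtt{var}}
\newcommand{\cla}{\mathtt{cla}}
\newcommand{\ps}{\mathtt{ps}}
\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\pat}[1]{\mathsf{#1}}
\newcommand{\Xc}{\overline{X}}

\title{Satisfiability with a Linear Structure Beyond Mim-Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is known that \#SAT and weighted \textsc{MaxSAT} are polynomial when a decomposition of bounded mim-width is given, and in particular on interval formulas. We show that much less structure suffices. Given only an order or a binary tree on the variables, both problems can be solved on $m$ clauses in time $(m+1)^{\bigoh(w)}$ times a polynomial in the input length. The parameter $w$, the \emph{Sperner width} of the order or tree, counts only those induced matchings across a cut whose clauses are pairwise incomparable on the other side. The proof bounds the rank of a cut and replaces dynamic programming by linear algebra. It follows that both problems are polynomial, with no order given, when the incidence graph is a cocomparability bigraph. They are also polynomial when the variables are given points in the plane and each clause consists of the variables in a halfplane, with arbitrary signs. Formulas of either kind on $n$ variables can have mim-width $\Omega(n^{1/3})$ and $\ps$-width $2^{\Omega(n^{1/3})}$. Finally, assuming $\mathrm{FPT}\neq \mathrm{W}[1]$, we determine exactly which single forbidden pattern in the interleaving of two clauses makes the problems polynomial.
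\end{abstract}

\section{Introduction}

The variables of a satisfiability instance often come in a natural order, such as time or position. When does such an order make the instance easy? Gaspers, Papadimitriou, S\ae ther and Telle \cite{GPST} studied this question through \emph{interval formulas}, whose incidence graphs are interval bigraphs, and \emph{$k$-interval formulas}, which become interval formulas when at most $k$ variables are added to each clause. They solve \#SAT and weighted \textsc{MaxSAT} in time $\bigoh(m^34^k(m+n))$, given a suitable joint order of the $n$ variables and $m$ clauses.

Their algorithm rests on the framework of S\ae ther, Telle and Vatshelle \cite{STV}. This framework runs dynamic programming along a decomposition of the incidence graph, in time polynomial in the $\ps$-width, which counts the sets of clauses that can be satisfied from across a cut. The $\ps$-width is polynomial when the cuts have no large induced matchings, that is, when the mim-width is bounded. This covers bounded treewidth and clique-width, and it has been extended to separable optimization \cite{DelPia}. For monotone formulas the $\ps$-width is at least exponential in the mim-width, so large induced matchings are a real barrier for the method.

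The best known tractable class beyond this barrier is that of the $\beta$-acyclic formulas, which are solved by variable elimination \cite{BCM}. Nest-set width \cite{Lanzinger} and $\beta$-hyperorder width \cite{CCIS} extend that approach. Point-width \cite{CRZ} generalizes both mim-width and $\beta$-acyclicity, but for constraints given by a list of their nonzero values, a list that is exponentially long for a long clause.

We consider three questions.
\begin{enumerate}
\item Is there a linear structure that makes satisfiability easy although the mim-width is large and the formula is far from $\beta$-acyclic?
\item Is an order of the variables alone enough? The setting in which only one side of the incidence graph is ordered was proposed in \cite{GPST}.
\item Interval formulas and $\beta$-acyclic formulas both restrict how two clauses may interleave along an order. Which restrictions of this kind give polynomial algorithms?
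\end{enumerate}

Our answers are as follows.
\begin{enumerate}
\item We define the \emph{Sperner width} of an order or tree on the variables. It is at most the mim-width of any decomposition extending the tree (Lemma~\ref{compare}). Given a tree of bounded Sperner width, we find and count the optimal assignments in polynomial time, for weights written in binary (Theorem~\ref{main}). This covers cocomparability bigraphs, with no order given, and halfplane formulas, with the points given (Corollary~\ref{classes}). Some formulas in both classes have mim-width and $\beta$-hyperorder width $\Omega(n^{1/3})$ (Theorem~\ref{separation}).
\item The algorithm needs no positions for the clauses. It is polynomial in the smallest $\ps$-width of any decomposition extending the given tree. It also tolerates $k$ missing variables per clause without being told which they are, at a cost of $2^{\bigoh(kw)}$ for width $w$.
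\item We classify all single forbidden patterns on the variables of two clauses (Theorem~\ref{dichotomy}). If $\mathrm{FPT}\ne\mathrm{W}[1]$, there are exactly five maximal tractable patterns, up to exchanging the two clauses. Two define $\beta$-acyclicity, and the other three force Sperner width at most one.
\end{enumerate}
Weighted covering problems for halfplanes, which correspond to monotone formulas, were known to be polynomial \cite{HL}. With arbitrary signs we know of no earlier polynomial algorithm, even for deciding satisfiability.

Several ingredients have earlier sources. Our rank bound is a two-sided relative of the algebraic proofs of the Sauer--Shelah lemma \cite{FP,Smolensky}. Rank bounds were used to speed up dynamic programming in \cite{BCKN}, and a different one-sided relaxation of mim-width was introduced for independent sets in \cite{BKR}. Adding clauses one at a time to a minimized representation is known as bottom-up compilation; see \cite{TDD} for a recent analysis on variable trees. The representations we minimize are weighted tree automata \cite{KMW}, also known as tree tensor networks. Large weights are handled by bit scaling in the manner of \cite{Gabow}, which a rank bound for level sets makes possible here.

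\subsection*{Definitions and Background}

A formula $F$ has a set $\var$ of $n$ variables and a list $\cla$ of $m$ clauses. A clause is a set of literals on distinct variables. Two clauses \emph{clash} if one contains a literal whose negation is in the other. For $X\subseteq\var$ we write $\Xc=\var\setminus X$, and $C[X]$ is the set of literals of $C$ on variables of $X$. An assignment \emph{falsifies} a set of literals if it makes all of them false; the empty set is always falsified. Weighted \textsc{MaxSAT} asks to minimize the total weight of the falsified clauses, for nonnegative integer weights written in binary.

A \emph{variable tree} $T$ is a rooted binary tree whose leaves are the variables. The set of variables below a node $t$ is $X_t$. We view an order of the variables as the tree whose sets $X_t$ are the singletons and the nonempty prefixes.

A \emph{branch decomposition} of $F$ is a binary tree whose leaves are $\var\cup\cla$. Each of its edges defines a cut of the incidence graph. Its \emph{mim-width} is the largest size of an induced matching in the graph formed by the edges crossing one of these cuts. For one side of a cut, each assignment to the variables on that side satisfies some set of clauses on the other side. The \emph{$\ps$-width} of the decomposition is the largest number of distinct sets obtained in this way, over all cuts and sides. The widths of $F$ are the minima over its branch decompositions.

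We use the following characterization of interval formulas.

\begin{lemma}[\cite{HH}, as stated in \cite{GPST}]\label{hh}
A formula is an interval formula if and only if $\var\cup\cla$ has an order with the following properties for every variable $x$ of every clause $C$. Every variable $y$ with $x<y<C$ occurs in $C$, and $x$ occurs in every clause $D$ with $C<D<x$.
\end{lemma}

A \emph{$k$-interval ordering} is an order that has these properties after at most $k$ variables are added to each clause.

\section{Sperner Width}

An induced matching between clauses and a set $X$ of variables describes only what those clauses look like on $X$. We also take the other side into account.

\begin{definition}\label{sperner}
A set $K$ of clauses is a \emph{Sperner matching into $X$} if
\begin{enumerate}
\item no two clauses of $K$ clash;
\item every clause of $K$ has a variable in $X$ that occurs in no other clause of $K$; and
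\item $C[\Xc]\not\subseteq D[\Xc]$ for all distinct $C,D\in K$.
\end{enumerate}
Let $s(F,X)$ be the largest size of such a set in $F$. The \emph{Sperner width} of the cut $(X,\Xc)$ is the minimum of
\[
\sum_i \min\{s(F_i,X),\,s(F_i,\Xc)\}
\]
over all partitions of the clauses into groups $F_i$. The Sperner width of $F$ along a variable tree is the largest Sperner width of a cut $(X_t,\overline{X_t})$.
\end{definition}

The quantity that governs our running time is algebraic. Let $\FF$ be a field and $f\colon\{0,1\}^{\var}\to\FF$. The \emph{rank of $f$ at $X$} is the rank of the matrix $(f(\alpha,\beta))$, whose rows are the assignments $\alpha$ to $X$ and whose columns are the assignments $\beta$ to $\Xc$. The rank of a product of functions is at most the product of their ranks.

\begin{definition}
For scalars $b=(b_C)_{C\in\cla}$ in a field, let
\[
f_b(\tau)=\prod_{C\text{ falsified by }\tau} b_C .
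\]
The \emph{rank} $\rho(F,T)$ is the largest rank of $f_b$ at $X_t$, over all fields, all $b$ and all nodes $t$ of $T$.
\end{definition}

The matrix of $f_b$ can have exponentially many distinct rows and columns even at Sperner width one. Its rank is nevertheless small.

\begin{theorem}\label{rank}
If $F$ has Sperner width at most $w$ along $T$, then $\rho(F,T)\le(m+1)^w$.
\end{theorem}

\begin{proof}
The function $f_b$ is the product of the corresponding functions for the groups $F_i$, and its rank is the same at $X$ and at $\Xc$. So it suffices to prove that $f_b$ has rank at most $(m+1)^s$ at $X$, where $s=s(F,X)$.

Define a partial order on the clauses. Put $D\prec C$ if $D[\Xc]\subsetneq C[\Xc]$, or if $D[\Xc]=C[\Xc]$ and $D$ comes before $C$ in the list. For an assignment $\beta$ to $\Xc$, let $W_\beta$ be the set of clauses $C$ such that $\beta$ falsifies $C[\Xc]$. This set is downward closed under $\prec$, and no two of its clauses clash on a variable of $\Xc$. Call a set of clauses with these two properties \emph{admissible}.

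For each clause $C$ and each admissible set $W$, define functions of an assignment $\alpha$ to $X$ by
\[
e_C(\alpha)=\begin{cases}b_C&\text{if $\alpha$ falsifies $C[X]$,}\\1&\text{otherwise,}\end{cases}
\qquad\qquad E_W=\prod_{C\in W}e_C .
\]
Column $\beta$ of the matrix is $E_{W_\beta}$. We claim that every $E_W$ is a linear combination of functions $E_{W'}$ with $W'$ admissible and having at most $s$ maximal elements. A downward closed set is determined by its maximal elements, so there are at most $\sum_{i\le s}\binom mi\le(m+1)^s$ such sets. The claim therefore proves the theorem.

We use induction on $|W|$. There is nothing to prove unless $W$ has a set $K$ of $s+1$ maximal elements. Such a set satisfies Condition~3 of Definition~\ref{sperner}, but it is too large to be a Sperner matching into $X$. We find constants $\lambda_D$ for which
\begin{equation}\label{relation}
\prod_{D\in K}(e_D-\lambda_D)=0
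\end{equation}
holds at every $\alpha$.

Suppose that Condition~1 fails. The clash is on a variable of $X$, since $W$ is admissible. Every $\alpha$ then has $e_D(\alpha)=1$ for some $D\in K$, and we take all $\lambda_D=1$.

Otherwise Condition~2 fails for some $C\in K$. As there are no clashes, every literal of $C[X]$ belongs to another clause of $K$. Take $\lambda_C=b_C$, and $\lambda_D=1$ for $D\ne C$. If $\alpha$ falsifies $C[X]$, then the factor of $C$ vanishes. If not, then $\alpha$ satisfies a literal of some other $D\in K$, and the factor of $D$ vanishes.

Multiplying \eqref{relation} by $E_{W\setminus K}$ and expanding gives
\[
E_W=-\sum_{\emptyset\ne J\subseteq K}\Bigl(\prod_{D\in J}(-\lambda_D)\Bigr)E_{W\setminus J}.
\]
Each $W\setminus J$ is admissible, because $J$ consists of maximal elements of $W$. The induction hypothesis now proves the claim.
\end{proof}

Small rank is all that the algorithm needs. The proof of the next theorem is in Section~\ref{sec-alg}.

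\begin{theorem}\label{algorithm}
Given a formula $F$ with integer clause weights of either sign, written in binary, and a variable tree $T$, we can compute the minimum total weight of falsified clauses, an assignment attaining it, and the number of such assignments. The algorithm is deterministic and runs in time polynomial in the input length and $\rho(F,T)$.
\end{theorem}

We allow faults by the padding device of \cite{GPST}. Choose for each clause $C$ a set $Y_C$ of at most $k$ variables not occurring in it. Replace $C$ by the $2^{|Y_C|}$ clauses obtained by adding these variables with all possible signs. We call the result a \emph{$k$-expansion} of $F$. For $k=0$ it is $F$ itself.

\begin{theorem}\label{main}
Suppose that we are given $F$ and a variable tree $T$, and that some $k$-expansion of $F$ has Sperner width at most $w$ along $T$. Then we can solve \#SAT and weighted \textsc{MaxSAT}, and count the optimal assignments, in time $(2^km+1)^{\bigoh(w)}$ times a polynomial in the input length. The numbers $k$ and $w$, the expansion and the groups of clauses need not be given.
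\end{theorem}

\begin{proof}
An assignment that falsifies $C$ falsifies exactly one of the clauses replacing $C$, and any other assignment falsifies none of them. Giving each of these clauses the scalar $b_C$ thus leaves $f_b$ unchanged. By Theorem~\ref{rank}, $\rho(F,T)\le(2^km+1)^w$. Now apply Theorem~\ref{algorithm} to $F$. For \#SAT use unit weights: the models are the optimal assignments if the minimum is zero, and there are none otherwise.
\end{proof}

Every class that is polynomial by the framework of \cite{STV} is also polynomial by Theorem~\ref{algorithm}, although with a larger exponent.

\begin{lemma}\label{compare}
Take a branch decomposition of $F$ of mim-width $w$ and $\ps$-width $p$, and let $T$ be the tree it induces on the variables. Then $F$ has Sperner width at most $w$ along $T$, and $\rho(F,T)\le p^2$.
\end{lemma}

\begin{proof}
Every nontrivial cut $(X,\Xc)$ of $T$ comes from a cut of the decomposition. Let $F_1$ be the clauses on the side of $\Xc$, and $F_2$ those on the side of $X$. A Sperner matching of $F_1$ into $X$ and one of $F_2$ into $\Xc$ together give an induced matching across the cut. Hence $s(F_1,X)+s(F_2,\Xc)\le w$.

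The factor of $f_b$ that belongs to $F_1$ has at most $p$ distinct rows, and the factor that belongs to $F_2$ has at most $p$ distinct columns. Their product has rank at most $p^2$.
\end{proof}

\section{Linear Orders with a Forbidden Pattern}

We now turn to linear orders. The \emph{word} of an ordered pair $(C,D)$ of distinct clauses is obtained by reading their variables in order. We write $\pat a$ for a variable occurring only in $C$, $\pat b$ for one occurring only in $D$, and $\pat c$ for one occurring in both. Signs, and variables in neither clause, are ignored. The order \emph{avoids} a word $\omega$ if no pair has $\omega$ as a subsequence of its word. Exchanging $\pat a$ and $\pat b$ in $\omega$ does not change this condition. Hypergraphs avoiding $\pat{aba}$ were studied by Keszegh and P\'alv\"olgyi \cite{KP} in connection with coloring.

Say that two clauses \emph{differ on both sides} of $(X,\Xc)$ if each of them has a variable in $X$ and a variable in $\Xc$ that the other lacks.

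\begin{lemma}\label{one}
If no two clauses differ on both sides of $(X,\Xc)$, then $s(F,X)\le1$. In particular, $F$ has Sperner width at most one along any order that avoids $\pat{aba}$.
\end{lemma}

\begin{proof}
Let $C$ and $D$ be distinct clauses of a Sperner matching into $X$. By Condition~2, each has a variable in $X$ that the other lacks. By Conditions~1 and~3, the same holds in $\Xc$. This proves the first statement.

No two clauses differ on both sides of a singleton cut. If they do so at a prefix, their word contains $\pat{ab}$ or $\pat{ba}$, followed by $\pat{ab}$ or $\pat{ba}$. All four combinations contain $\pat{aba}$ or $\pat{bab}$.
\end{proof}

The incidence graph is a \emph{cocomparability bigraph} if the variables and the clauses can be ordered separately so that, whenever $C<D$, every $\pat a$ precedes every $\pat b$ in the word of $(C,D)$. Hell, Huang, Lin and McConnell \cite{HHLM} introduced this class and showed that such orders can be found in polynomial time when they exist.

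These are exactly the incidence graphs of the formulas that have an order avoiding $\pat{aba}$. One direction is immediate. For the other, sort the clauses lexicographically, with $C<D$ when the first variable on which they differ occurs in $C$, and break ties arbitrarily. The first letter other than $\pat c$ in the word of $(C,D)$ is then $\pat a$, so no $\pat b$ can be followed by an $\pat a$.

\begin{corollary}\label{classes}
\#SAT and weighted \textsc{MaxSAT} can be solved
\begin{enumerate}
\item in polynomial time if the incidence graph is a cocomparability bigraph, with no order given;
\item in polynomial time if the variables are given as rational points in the plane, and the variables of each clause are those in some halfplane;
\item in time $2^{\bigoh(k)}$ times a polynomial, given an order of the variables that avoids $\pat{aba}$ after at most $k$ variables are added to each clause. This includes the variable order of any $k$-interval ordering.
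\end{enumerate}
\end{corollary}

\begin{proof}
Each part follows from Theorem~\ref{main} and Lemma~\ref{one}. For the first, compute the order by \cite{HHLM}.

For the second, sort the points by their first coordinate. After a small perturbation of the halfplanes, no boundary line is vertical or contains a point. Consider two upper halfplanes, bounded by the graphs of affine functions $\ell$ and $\ell'$. A point $(x,y)$ lying only in the first has $\ell(x)<\ell'(x)$, and a point lying only in the second has $\ell(x)>\ell'(x)$. Since $\ell-\ell'$ changes sign at most once, the order avoids $\pat{aba}$ on the upper halfplanes. The same holds for the lower ones. These two groups give Sperner width at most two.

For the third, the corresponding $k$-expansion avoids $\pat{aba}$. It remains to check that an order as in Lemma~\ref{hh} avoids $\pat{aba}$. Let $C<D$, let $x$ occur in $C$ but not in $D$, and let $y$ occur in $D$. Both $C<D<x$ and $y<x<D$ would force $x$ to occur in $D$. Hence $x<y$.
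\end{proof}

The first two classes lie far outside the reach of $\ps$-width and $\beta$-hyperorder width. The same then holds for nest-set width, which is at least the $\beta$-hyperorder width \cite{CCIS}. The proof is in Section~\ref{sec-sep}.

\begin{theorem}\label{separation}
For infinitely many $n$ there is a halfplane formula with $n$ variables and $n/2$ clauses that has an order avoiding $\pat{aba}$, and yet has mim-width $\Omega(n^{1/3})$, $\ps$-width $2^{\Omega(n^{1/3})}$ and $\beta$-hyperorder width $\Omega(n^{1/3})$.
\end{theorem}

For a single forbidden word, Sperner width and $\beta$-acyclicity together explain every tractable case, unless $\mathrm{FPT}=\mathrm{W}[1]$.

\begin{theorem}\label{dichotomy}
Let $\omega$ be a word over $\{\pat a,\pat b,\pat c\}$.
\begin{enumerate}
\item Suppose that $\omega$, possibly after exchanging $\pat a$ and $\pat b$, is a subsequence of one of
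\[
\pat{aab},\qquad\pat{aba},\qquad\pat{abb},\qquad\pat{abc},\qquad\pat{cab}.
\]
Then \#SAT and weighted \textsc{MaxSAT} are polynomial on the formulas that have an order avoiding $\omega$, even if the order is not given.
\item Otherwise neither problem is polynomial on these formulas, even if the order is given, unless $\mathrm{FPT}=\mathrm{W}[1]$. If moreover $\omega\notin\{\pat{abab},\pat{baba}\}$, the problems are \#P-hard and NP-hard, respectively.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove the first part here and the second in Section~\ref{sec-hard}. An order that avoids a subsequence of a word avoids the word, so only the five listed words need attention. The case $\pat{aba}$ is Corollary~\ref{classes}.

Suppose that two clauses each have two variables that the other lacks. In any order, their word contains $\pat{aabb}$, $\pat{abab}$ or $\pat{abba}$, up to exchanging letters. Each of these contains $\pat{abb}$, and also $\pat{aab}$ or $\pat{bba}$. So if some order avoids $\pat{aab}$ or avoids $\pat{abb}$, there is no such pair of clauses. By Lemma~\ref{one}, \emph{every} order then has Sperner width at most one, and Theorem~\ref{main} applies.

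An order avoids $\pat{cab}$ exactly when, for every variable $x$, the variable sets of the clauses containing $x$ form a chain once the variables before $x$ are deleted. This is the definition of a $\beta$-elimination order. An order avoids $\pat{abc}$ exactly when its reverse is a $\beta$-elimination order. In both cases the formula is $\beta$-acyclic, and both problems are polynomial on such formulas \cite{BCM}; for the optimization problem see also \cite{DK}.
\end{proof}

\section{Proof of Theorem \ref{algorithm}}\label{sec-alg}

Fix the tree $T$ and a prime field $\FF$, and write $\rho=\rho(F,T)$. We first describe how functions of low rank are stored. We then show that the assignments of nearly minimum cost are described by such functions, and we follow these assignments as the bits of the weights are revealed.

A \emph{representation} of $f\colon\{0,1\}^{\var}\to\FF$ has, for each node $t$, a list $L_t$ of functions of the variables $X_t$. At a leaf they are given by their two values. At a node $t$ with children $u$ and $v$, each $h\in L_t$ is given by a coefficient matrix $H$, meaning that
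\[
h=\sum_{i,j}H_{ij}\,g_i\,g'_j,\qquad\text{where } L_u=(g_i)\text{ and }L_v=(g'_j).
\]
The list at the root consists of $f$. The \emph{dimension} is the length of the longest list.

Let $\phi_C$ be the indicator function of the assignments that falsify $C$. Like every product of functions of one variable, it has a representation of dimension one. From representations of dimensions $r$ and $r'$ we obtain one of dimension at most $r+r'$ for any linear combination, by concatenating the lists and combining the two functions at the root. We obtain one of dimension at most $rr'$ for the product, by listing all pairwise products and taking Kronecker products of the coefficient matrices. We can also compute $\sum_\tau f(\tau)$, by computing the sum of every listed function from the leaves up.

The next lemma is the standard minimization of weighted tree automata (see \cite{KMW}), specialized to a fixed tree. We include a proof for completeness.

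\begin{lemma}\label{reduce}
Given a representation of $f$ of dimension $r$, we can decide whether $f=0$ with a number of field operations polynomial in $n$ and $r$. If $f\neq0$, we can within the same bound find a representation in which $|L_t|$ is the rank of $f$ at $X_t$, for every $t$.
\end{lemma}

\begin{proof}
We first make all lists linearly independent, working from the leaves up. At a leaf the linear relations can be read from the values. If $L_u$ and $L_v$ are independent, then so are the products $g_ig'_j$, because $X_u$ and $X_v$ are disjoint. The linear relations in $L_t$ are then exactly those among the coefficient matrices. In either case we keep a basis and substitute for the discarded functions in the matrices of the parent. At the root we learn whether $f=0$.

Let $V_t$ be the span of the functions obtained from $f$ by fixing all variables outside $X_t$. Its dimension is the rank of $f$ at $X_t$. We compute bases of these spaces from the root down, starting with $f$. Suppose that a basis of $V_t$ has coefficient matrices $H^1,\dots,H^d$ with respect to $L_u$ and $L_v$. The space $V_u$ is spanned by the functions obtained from this basis by fixing an assignment $\gamma$ to $X_v$. Since $L_v$ is independent, the vectors $(g'_j(\gamma))_j$ span $\FF^{|L_v|}$. Thus, in the coordinates given by $L_u$, the space $V_u$ is spanned by the columns of $H^1,\dots,H^d$. In the same way, $V_v$ is spanned by their rows.

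Each $H^i$ therefore lies in $V_u\otimes V_v$. Gaussian elimination gives bases of $V_u$ and $V_v$ and rewrites each $H^i$ in them. These bases are linear combinations of $L_u$ and $L_v$, so we can continue at the children. The bases form the new lists.
\end{proof}

We call this step \emph{reducing} the representation. The zero function is kept in dimension one.

For integer weights $c=(c_C)$, write $c(\tau)$ for the total weight of the clauses falsified by $\tau$. Write $[c=v]$ for the indicator function of the assignments of cost $v$. Costs are ordinary integers, and indicator functions take their values in $\FF$.

\begin{lemma}\label{levels}
Let $c$ be any integer weights, and let $\mu=\min_\tau c(\tau)$. For every $i\ge0$, the function $[c=\mu+i]$ has rank at most $(i+1)\rho$ at every $X_t$.
\end{lemma}

\begin{proof}
Over the field $\FF(z)$ of rational functions, take $b_C=z^{c_C}$. By the definition of $\rho$, the matrix $M=(z^{c(\alpha,\beta)-\mu})$ has rank at most $\rho$. Its entries lie in $\FF[z]$, which is a principal ideal domain. The $\FF[z]$-module generated by its columns is therefore free, of rank at most $\rho$. Choosing a basis gives a factorization $M=PQ$ over $\FF[z]$ in which $P$ has at most $\rho$ columns.

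Write $P=\sum_jP_jz^j$ and $Q=\sum_jQ_jz^j$. The matrix of $[c=\mu+i]$ is the coefficient of $z^i$ in $M$. This coefficient is $\sum_{j=0}^iP_jQ_{i-j}$, a sum of $i+1$ matrices of rank at most $\rho$.
\end{proof}

Put $r=(m+1)\rho$. The algorithm does not need to know this number.

\paragraph{Small weights.}
Let all weights $d_C$ lie in $\{-1,0,1\}$. We compute $[d=v]$ for all $-m\le v\le m$ by starting from zero weights and inserting the weights one at a time. If $d''$ is obtained from $d'$ by inserting $d_C$, then
\[
[d''=v]=(1-\phi_C)\,[d'=v]+\phi_C\,[d'=v-d_C].
\]
We reduce after every step. For each of these partial weightings, the costs of any two assignments differ by at most $m$. By Lemma~\ref{levels}, all reduced representations have dimension at most $r$.

\paragraph{Arbitrary weights.}
Let $|c_C|<2^B$ for all $C$. For $0\le j\le B$, let $c^j_C$ be $c_C/2^j$ rounded toward zero, and let $\mu_j$ be the minimum cost under $c^j$. For $j=B,B-1,\dots,0$ we compute $\mu_j$ and reduced representations of
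\begin{equation}\label{window}
[c^j=\mu_j+i],\qquad 0\le i\le m.
\end{equation}
By Lemma~\ref{levels} these have dimension at most $r$. The case $j=B$ is trivial, since $c^B=0$.

Suppose that stage $j+1$ is complete. The weights $d=c^j-2c^{j+1}$ lie in $\{-1,0,1\}$, so we can compute all functions $[d=v]$. We claim that
\begin{equation}\label{keep}
c^j(\tau)\le\mu_j+m\quad\Longrightarrow\quad c^{j+1}(\tau)\le\mu_{j+1}+m.
\end{equation}
To see this, let $\sigma$ be optimal for $c^{j+1}$. If $c^j(\tau)\le\mu_j+m$, then
\[
2c^{j+1}(\tau)+d(\tau)\le c^j(\sigma)+m=2\mu_{j+1}+d(\sigma)+m.
\]
Since $d(\sigma)-d(\tau)\le m$, the claim follows.

For each integer $v$ with $2\mu_{j+1}-m\le v\le2\mu_{j+1}+3m$, form
\[
h_v=\sum_{i=0}^m\,[c^{j+1}=\mu_{j+1}+i]\cdot[d=v-2\mu_{j+1}-2i].
\]
For all other $v$ this sum is zero. Its representation has dimension at most $(m+1)r^2$, and we reduce it. The terms have disjoint supports, so $h_v$ is the indicator function of the assignments with $c^j(\tau)=v$ and $c^{j+1}(\tau)\le\mu_{j+1}+m$. By \eqref{keep}, $h_v=[c^j=v]$ for all $v\le\mu_j+m$. Hence $\mu_j$ is the least $v$ with $h_v\ne0$, and we have obtained the functions \eqref{window}.

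\paragraph{The output.}
At the end we know $\mu_0$ and the indicator function of the optimal assignments. To find one of them, fix the variables in turn. For each variable $x$, multiply by the indicator of $x=0$ or of $x=1$, choosing one that leaves a nonzero function. This does not increase the dimension.

Summing $[c=\mu_0]$ over all assignments gives the number of optimal assignments modulo the characteristic of $\FF$. We run the algorithm for each of the first $n+1$ primes. These have $\bigoh(\log n)$ bits and their product exceeds $2^n$, so Chinese remaindering gives the exact number. The total time is polynomial in $n$, $m$, $B$ and $\rho$. \qed

\section{Proof of Theorem \ref{separation}}\label{sec-sep}

We use the standard grid configuration with many point--line incidences, due to Elekes. Let $q$ be a large multiple of $10$. The variables are the points of $\{1,\dots,q\}\times\{1,\dots,2q^2\}$. For each line $y=sx+t$ with $s\in\{1,\dots,q\}$ and $t\in\{1,\dots,q^2\}$ there is a clause, consisting of the positive literals of all points on or above the line. Thus $n=2q^3$ and $m=q^3$. All halfplanes are upper halfplanes, so the order by first coordinate avoids $\pat{aba}$.

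A \emph{flag} is a pair of one of these lines and one of these points lying exactly on it. Each line has $q$ flags, so there are $q^4$ in total, and each is an edge of the incidence graph. Give the flag of the line $(s,t)$ at first coordinate $x$ the \emph{color}
\[
(u,v)=(s+2x,\;t-x^2).
\]
There are at most $6q^3$ colors, and a flag is determined by its color and $x$. For every $\xi$ we have
\[
(s\xi+t)-(-\xi^2+u\xi+v)=(\xi-x)^2 .
\]
So the points of the flags of color $(u,v)$ lie on the parabola $y=-\xi^2+u\xi+v$, and the line of each such flag passes strictly above the points of the others. The flags of one color therefore form an induced matching of the incidence graph.

\paragraph{Mim-width and $\ps$-width.}
Take any branch decomposition and root it. It has $N=3q^3$ leaves. Let $h$ be a constant chosen below. While the component of the root contains more than $N/h$ of the leaves, take a lowest node of that component with more than $N/(2h)$ of its leaves below it, and delete the edge above this node. This removes at most $N/h$ leaves. After at most $2h$ deletions, every component has at most $N/h$ leaves.

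By the Szemer\'edi--Trotter theorem \cite{ST}, there is an absolute constant $\gamma$ such that a collection of points and lines with $\ell$ members in total has at most $\gamma\ell^{4/3}$ incidences. The number of flags with both ends in one component is thus at most $\gamma N(N/h)^{1/3}$. This is at most $q^4/2$ for a suitable constant $h$. Every other flag crosses the cut of a deleted edge. So one cut of the decomposition is crossed by at least $q^4/(4h)$ flags, and at least $q/(24h)$ of these have the same color. The mim-width is therefore $\Omega(q)$.

At least half of this matching has its variables on the same side of the cut. Assign these variables freely, and set the other variables on that side to zero. Different assignments satisfy different sets of clauses on the other side, so the $\ps$-width is $2^{\Omega(q)}$.

\paragraph{$\beta$-hyperorder width.}
We need only the following consequence of the definition in \cite{CCIS}. If the width is $w$, then some elimination order has this property: for every variable $p$ and every set $K$ of clauses containing $p$, the variables of $K$ that are eliminated after $p$ are covered by at most $w$ clauses of $K$.

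Put $r=q/10$, and consider two families of $r$ flags each.
\begin{itemize}
\item The first has color $(2r+1,\,q^2-r^2)$ and $1\le x\le r$. Its lines have $1\le s\le0.2q$ and $0.99q^2\le t\le q^2$.
\item The second has color $(3q-2r,\,q^2/2-(q-r)^2)$ and $q-r\le x\le q-1$. Its lines have $0.8q\le s\le q$ and $0.5q^2\le t\le0.7q^2$.
\end{itemize}
The points of the first family have height at least $0.99q^2$, and at these points the lines of the second have height at most $0.8q^2$. The points of the second family have height at least $1.22q^2$, and there the lines of the first have height at most $1.2q^2$. So every point of either family occurs in all clauses of the other.

Given an elimination order, let $p$ be the first of these $2r$ points, and let $K$ be the clauses of the other family. The $r$ points of that family are eliminated after $p$, and each clause of $K$ covers only one of them. Hence $w\ge r$. Since $q=\Theta(n^{1/3})$, the theorem follows. \qed

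\section{Proof of Theorem \ref{dichotomy}, Second Part}\label{sec-hard}

Let $\omega$ be a word not covered by the first part. We give three reductions, and we consider words up to exchanging $\pat a$ and $\pat b$. Recall that $\mathrm P=\mathrm{NP}$ implies $\mathrm{FPT}=\mathrm W[1]$.

\paragraph{Words other than $\pat{abab}$ and $\pat{abba}$.}
Consider a formula with one binary clause for each edge of a simple bipartite graph, and put one side of the graph before the other. The word of any two clauses is $\pat{abab}$, $\pat{abba}$, $\pat{abc}$ or $\pat{cab}$. Every proper subsequence of the first two is covered by the first part of the theorem. So this order avoids $\omega$.

With positive literals, \#SAT on these formulas counts the vertex covers of a bipartite graph, which is \#P-hard \cite{PB}. For \textsc{MaxSAT}, start from the NP-hard case of binary clauses \cite{GJS}. Replace each clause $\ell\vee\ell'$ by $\ell\vee z$ and $\ell'\vee\neg z$, with a new variable $z$. The best value of $z$ falsifies neither new clause if the old one is satisfied, and exactly one otherwise. The new formula has the required form.

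\paragraph{The word $\pat{abba}$.}
Counting the vertex covers of a planar graph is \#P-hard \cite{Vadhan}, and finding a smallest one is NP-hard \cite{GJS}. We use the leveled layouts of Heath and Rosenberg \cite{HR}.

Compute a planar straight-line drawing of the graph in which the vertices have distinct heights. Draw a horizontal line through each vertex, and subdivide each edge wherever it crosses one of these lines. The vertices of the subdivision are the variables. Order them by height, and from left to right within each line. Every segment joins two consecutive lines. If segments $uv$ and $u'v'$ had $u<u'<v'<v$, they would join the same two lines and cross. Thus any formula whose clauses lie on single segments or single vertices avoids $\pat{abba}$.

On each subdivided edge, put two clauses expressing equality on every segment but the last, and the positive binary clause on the last. The models correspond bijectively to the vertex covers. For \textsc{MaxSAT}, give these clauses a weight larger than the number of original vertices, and add the clause $\neg v$ with weight one for each original vertex $v$. The minimum cost is the size of a smallest vertex cover.

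\paragraph{The word $\pat{abab}$.}
We reduce from the W[1]-complete problem of finding a clique of size $k\ge2$ in a graph $G$ on $N\ge2$ vertices \cite{DF}. The layout is modeled on the layered wheels of Sintiari and Trotignon \cite{SiT}.

For each position $p\in\{1,\dots,2^k-1\}$ take a block of $\lceil\log_2N\rceil$ variables, meant to encode a vertex of $G$. Order the variables block by block. The \emph{level} of $p$ is the largest $j$ such that $2^j$ divides $p$. For each $0\le j\le k-2$ and each position $p$ divisible by $2^{j+1}$, impose a \emph{constraint of level $j$} on the blocks
\[
p-2^j,\qquad p,\qquad p+2^j .
\]
It says that all three encode vertices, that the outer two encode the same vertex, and that this vertex is adjacent to the middle one. Express it by one clause on all variables of the three blocks for each violating assignment. There are at most $2^k(2N)^3$ clauses.

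The constraints of level $j$ link consecutive positions of level $j$, and there is only one position of level $k-1$. So in a model all positions of level $j$ encode the same vertex $v_j$. For $j<j'$, the constraint of level $j$ at $p=2^{j'}$ makes $v_j$ and $v_{j'}$ adjacent. Conversely, every clique $v_0,\dots,v_{k-1}$ gives a model. The formula is thus satisfiable exactly when $G$ has a clique of size $k$.

Now take two clauses $C$ and $D$, where the level $j$ of $D$ is at most that of $C$. All positions of $C$ are multiples of $2^j$, and $D$ uses every multiple of $2^j$ from its first position to its last. A variable of $C$ lying between two variables of $D$ therefore occurs in $D$. So the word of $(C,D)$ does not contain $\pat{bab}$, and hence it contains neither $\pat{abab}$ nor $\pat{baba}$.

A polynomial algorithm for \#SAT or \textsc{MaxSAT} on these formulas would decide the clique problem in time $2^{\bigoh(k)}N^{\bigoh(1)}$, and so would imply $\mathrm{FPT}=\mathrm W[1]$. \qed

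\section{Discussion}

A large induced matching across a cut need not make a formula hard. When the matched clauses are nested on the other side, the many partial solutions are linearly dependent, and this is enough both for counting and for exact optimization. We leave the following questions open.

\begin{itemize}
\item Let $\kappa$ be the largest number of pairwise non-clashing clauses that each have, on both sides of some cut of $T$, a variable occurring in none of the others. Then $\rho(F,T)\ge2^\kappa$. Indeed, give these clauses the scalar $0$ and all others the scalar $1$, leave two such variables free in each clause, and falsify their remaining literals. What is left is a Kronecker product of $\kappa$ nonsingular $2\times2$ matrices. Is $\rho(F,T)$ polynomial whenever $\kappa$ is bounded? For $\kappa=1$ this follows from Theorem~\ref{rank}, since every Sperner matching then has at most one clause. We have not proved it for larger $\kappa$.

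\item Theorem~\ref{main} needs the variable tree as input. For which classes, beyond those of Corollary~\ref{classes}, can a tree of polynomial rank be found efficiently?

\item Our running time depends on the number of bits of the weights. Is there a strongly polynomial algorithm for bounded Sperner width?

\item Can satisfiability be decided in quasi-polynomial time when an order avoiding $\pat{abab}$ is given? What is the classification when several words are forbidden at once?
\end{itemize}

\end{document}
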